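# A Short Proof of the Polak–Wardi Necessary Conditions for Unconstrained Minimizing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polak and Wardi showed that certain optimality functions tend to zero along bounded, locally minimizing sequences of an unconstrained problem in a normed space. Their main theorem concerns a cost that is Lipschitz on bounded sets and a uniformly upper semicontinuous enlargement of its generalized gradient. This paper proves that theorem in full by minimizing the cost plus $t^4$ on a line segment. The proof needs no mean value theorem, no calculus rules for generalized gradients and no completeness of the space. The same minimization gives their first and second order necessary conditions when the corresponding derivative is uniformly continuous on bounded sets.

## 1. Introduction

In optimal control and structural design the unknown is often a function, and an algorithm may produce bounded iterates with no convergent subsequence. A condition satisfied by accumulation points then says nothing about the computation. For the problem

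$$P:\ \inf\{f(x)\mid x\in\mathcal X\},\tag{1.1}$$

with $\mathcal X$ a real normed space, Polak and Wardi [1] obtained conditions satisfied by the sequence itself.

Their central result is [1, Proposition 3.7]. Let $f$ be Lipschitz on bounded sets, and let the set-valued map $G$ be uniformly upper semicontinuous (u.s.c.) on bounded sets with respect to the generalized gradient $\partial f$. Then every bounded, locally minimizing sequence $\{x_i\}$ satisfies

$$\sup_{\|h\|\le1}\ \inf_{\xi\in G(x_i)}(\xi,h)\to0.\tag{1.2}$$

Their other first order conditions for $P$ are consequences of this one.

The proof in [1] is by descent. If (1.2) fails along a subsequence, Lebourg's mean value theorem [2] shows that a suitable fixed step lowers the cost by a fixed amount, and the improved points are spliced into the sequence. Descent estimates of this kind go back to Goldstein [3]. Recent treatments still obtain them from Lebourg's theorem; see [4, proof of Proposition 3.23] and [5, Lemma 5.2]. A second approach to minimizing sequences rests on Ekeland's principle [6], as in [7]. It requires completeness, which is not assumed in (1.2).

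We let a penalized line search choose the step. Local minimality forces the steps to tend to zero, and the optimality condition of the line search is then the inequality that we want. The ingredients are borrowed. Adding a penalty to turn an approximate minimizer into an exact one is Ekeland's idea, and Hiriart-Urruty [8] observed that in finite dimensions it needs only compactness. The fourth power is a familiar penalty in second order sequential conditions; see [9] and [10, Theorem 4.1]. Our contribution is to choose the direction first and then apply this device on a single line, where compactness is available in every normed space.

Section 2 contains the line search, and Section 3 derives from it all the unconstrained necessary conditions of [1], namely its Propositions 3.1, 3.2, 3.5, 3.7 and 3.8. The complete proof of (1.2) consists of Propositions 2.1 and 3.3 below. We do not treat the sufficient conditions or the constrained problems, for which [1] gives statements without proofs.

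## 2. Minimizing Sequences and Line Searches

We write $\mathcal X'$ for the dual of $\mathcal X$ and $(\xi,h)$ for the value of $\xi\in\mathcal X'$ at $h\in\mathcal X$. The following hypothesis is in force throughout.

**Assumption 2.1:** The function $f:\mathcal X\to\mathbb R$ is continuous, and it is bounded on bounded sets. □

This is implied by the standing hypothesis of [1], that $f$ is uniformly continuous on bounded sets. Indeed, every point of a ball can then be reached from the center in a fixed number of steps, each of which changes $f$ by at most 1.

**Definition 2.1** ([1, Definition 2.3], without constraints): A bounded sequence $\{x_i\}$ is *locally minimizing*, with radius $\rho>0$, if

$$\limsup_{i\in K}f(x_i)\le\limsup_{i\in K}f(y_i)\tag{2.1}$$

whenever $K$ is an infinite set of indices and $\limsup_i\|y_i-x_i\|\le\rho$. □

The results of [1] are phrased for local minimizers of a problem $P^s$. These are classes of locally minimizing sequences, two sequences being identified when their difference tends to zero. We prove each condition for every locally minimizing sequence, and hence for every representative of such a class.

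**Proposition 2.1:** Let $\{x_i\}$ be locally minimizing and let $\|h_i\|\le1$ for all $i$. Then there are numbers $t_i\to0$ such that, for all large $i$, $t_i$ is a local minimizer on $\mathbb R$ of

$$\varphi_i(t)\triangleq f(x_i-th_i)+t^4.\tag{2.2}$$

**Proof:** Let $t_i$ minimize the continuous function $\varphi_i$ on $[-\rho,\rho]$, and put $y_i=x_i-t_ih_i$. Then $\|y_i-x_i\|\le\rho$, and comparison with $t=0$ gives

$$f(y_i)\le f(x_i)-t_i^4.$$

Since $\{f(x_i)\}$ is bounded, (2.1) shows that the set $K=\{i\mid t_i^4\ge c\}$ is finite for every $c>0$. Thus $t_i\to0$, and so $t_i$ is eventually interior to $[-\rho,\rho]$. □

## 3. Unconstrained Minimization

In each of the next three proofs we choose directions $h_i$ in the unit ball, take $t_i$ from Proposition 2.1, and set

$$y_i\triangleq x_i-t_ih_i.\tag{3.1}$$

The points $x_i$ and $y_i$ then lie in one bounded set, and $\|y_i-x_i\|\to0$.

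We start with differentiable costs, writing $f_x$ and $f_{xx}$ for the first and second Fréchet derivatives.

**Proposition 3.1** ([1, Proposition 3.1]): Suppose that $f_x$ exists and is uniformly continuous on bounded sets. If $\{x_i\}$ is locally minimizing, then

$$\inf_{\|h\|\le1}(f_x(x_i),h)=-\|f_x(x_i)\|\to0.$$

**Proof:** Choose $h_i$ with $(f_x(x_i),h_i)\ge\frac12\|f_x(x_i)\|$. For large $i$ we have $\varphi_i'(t_i)=0$, that is, $(f_x(y_i),h_i)=4t_i^3$. Hence

$$\tfrac12\|f_x(x_i)\|\le4t_i^3+\|f_x(x_i)-f_x(y_i)\|\to0.\qquad\square$$

**Proposition 3.2** ([1, Proposition 3.2]): Suppose that $f_{xx}$ exists and is uniformly continuous on bounded sets, and let

$$\Theta^2(x)\triangleq\inf_{\|h\|\le1}(f_{xx}(x)h,h).$$

If $\{x_i\}$ is locally minimizing, then $\Theta^2(x_i)\to0$.

**Proof:** Since $\Theta^2\le0$, we can choose $h_i$ with $(f_{xx}(x_i)h_i,h_i)\le\frac12\Theta^2(x_i)$. For large $i$ we have $\varphi_i''(t_i)\ge0$, that is, $(f_{xx}(y_i)h_i,h_i)\ge-12t_i^2$. Hence

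$$0\ge\tfrac12\Theta^2(x_i)\ge-12t_i^2-\|f_{xx}(x_i)-f_{xx}(y_i)\|\to0.\qquad\square$$

Now let $f$ be locally Lipschitz. As in [1, (3.6)], Clarke's generalized gradient $\partial f(y)$ [11] is specified by its support function. It is the nonempty, convex, weak\* compact subset of $\mathcal X'$ for which

$$\sup_{\eta\in\partial f(y)}(\eta,h)=f^\circ(y;h)\triangleq\limsup_{y'\to y,\ \lambda\downarrow0}\frac{f(y'+\lambda h)-f(y')}{\lambda}\qquad\forall h\in\mathcal X.\tag{3.2}$$

The example $f(x)=|x|$, $x_i=2^{-i}$ shows that (1.2) can fail for $G=\partial f$. This is the reason for enlarging $\partial f$.

**Definition 3.1** ([1, Definition 3.1]): A map $G:\mathcal X\to2^{\mathcal X'}$ is *uniformly u.s.c. on bounded sets with respect to* $\partial f$ if, for each bounded set $B$ and each $\delta>0$, there is an $r>0$ with the following property. Whenever $x,y\in B$ and $\|x-y\|<r$, every element of $\partial f(y)$ is at distance less than $\delta$ from some element of $G(x)$. □

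For such a map, let

$$\Theta_G(x)\triangleq\sup_{\|h\|\le1}\ \inf_{\xi\in G(x)}(\xi,h).\tag{3.3}$$

Taking $y=x$ in the definition shows that $G(x)$ is nonempty, so that $0\le\Theta_G(x)<\infty$.

**Proposition 3.3** (the main theorem, [1, Proposition 3.7]): Suppose that $f$ is locally Lipschitz and bounded on bounded sets, and that $G$ is uniformly u.s.c. on bounded sets with respect to $\partial f$. If $\{x_i\}$ is locally minimizing, then $\Theta_G(x_i)\to0$.

**Proof:** Fix $\delta>0$. Choose $h_i$ in the unit ball with $\Theta_G(x_i)\le(\xi,h_i)+\delta$ for all $\xi\in G(x_i)$, and let $t_i,y_i$ be as in (3.1). For large $i$, Proposition 2.1 gives $\varphi_i(t_i+\lambda)\ge\varphi_i(t_i)$ for all small $\lambda>0$. Therefore

$$f^\circ(y_i;-h_i)\ge\liminf_{\lambda\downarrow0}\frac{f(y_i-\lambda h_i)-f(y_i)}{\lambda}\ge\lim_{\lambda\downarrow0}\frac{t_i^4-(t_i+\lambda)^4}{\lambda}=-4t_i^3.$$

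By (3.2), some $\eta_i\in\partial f(y_i)$ satisfies $(\eta_i,h_i)\le4t_i^3+\delta$. Since $\|y_i-x_i\|\to0$, Definition 3.1 provides, for large $i$, a $\xi_i\in G(x_i)$ with $\|\xi_i-\eta_i\|<\delta$. Hence

$$0\le\Theta_G(x_i)\le(\xi_i,h_i)+\delta\le4t_i^3+3\delta.$$

Let $i\to\infty$, and then let $\delta\to0$. □

The conditions for parametrized families follow at once. Fix $\beta\in(0,1)$ and let $E\triangleq\{0,1,\beta,\beta^2,\dots\}$.

**Proposition 3.4** ([1, Propositions 3.5 and 3.8]): Let $f$ be as in Proposition 3.3. Let $G_0=\partial f$, let $G_\varepsilon$ satisfy Definition 3.1 for each $\varepsilon>0$, and put

$$\Theta(x)\triangleq\max\{\varepsilon\in E\mid\Theta_{G_\varepsilon}(x)\ge\varepsilon\}.\tag{3.4}$$

If $\{x_i\}$ is locally minimizing, then $\Theta(x_i)\to0$. In particular, this holds for

$$G_\varepsilon(x)=\partial_\varepsilon f(x)\triangleq\bigcup_{\|y-x\|\le\varepsilon}\partial f(y).$$

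**Proof:** The maximum exists because $0$ qualifies and every nonempty subset of $E$ has a largest element. Fix $k$. By Proposition 3.3, for large $i$ none of the finitely many values $1,\beta,\dots,\beta^k$ qualifies at $x_i$. Hence $\Theta(x_i)<\beta^k$ for large $i$. Finally, for $\varepsilon>0$ the map $\partial_\varepsilon f$ satisfies Definition 3.1 with $r=\varepsilon$. □

The nesting, convexity and compactness of the sets $G_\varepsilon(x)$, assumed in [1], are not needed. In Euclidean space, (3.4) with $G_\varepsilon=\partial_\varepsilon f$ is a discretized form of the Goldstein modulus of Kong and Lewis [12].

**Remark 3.1** (comparison with the descent proof): The standard proof of Lebourg's theorem [11, Theorem 2.3.7] finds an extremum of an auxiliary function on an interval. It then applies a chain rule for the restriction of $f$ to a segment, together with the rules for sums and scalar multiples. The descent proof adds to this a uniform step length, a decrease estimate and a spliced comparison sequence.

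Of these steps we keep only the extremum on an interval. The point $y_i$ at which it occurs serves both as the competitor in (2.1) and as the point that supplies the generalized gradient. The only fact used about $\partial f$ is its defining relation (3.2).

In addition, [1] carries out the descent construction three times, the second order case requiring Taylor's formula with remainder and a choice of sign for the direction. Here Proposition 2.1 serves for all three.

**Remark 3.2** (comparison with Ekeland's principle): In a Banach space, Ekeland's principle and the sum rule yield points near $x_i$ that have a generalized gradient of small norm. Under the hypotheses of Proposition 3.3 there may be no such points.

Let $\mathcal X$ be the space of finitely supported sequences with the $\ell^2$ norm, let $a\in\ell^2\setminus\mathcal X$, and let $f(x)=\|x-a\|$. The truncations $x_i$ of $a$ satisfy $f(x_i)\to0=\inf f$, so they form a locally minimizing sequence. The function $f$ is Lipschitz and continuously differentiable on $\mathcal X$, with

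$$\partial f(y)=\left\{\frac{y-a}{\|y-a\|}\right\}\subset\ell^2=\mathcal X'.$$

Thus every generalized gradient at every point has norm 1. Proposition 3.3 still applies, with $G=\partial_\varepsilon f$ for any $\varepsilon>0$, because its proof controls $\eta_i$ only in the one direction $h_i$ chosen in advance.

## 4. Conclusions

The necessary conditions of Polak and Wardi for unconstrained, locally minimizing sequences all follow from the elementary conditions for a minimum of $t\mapsto f(x_i-th_i)+t^4$. Local minimality is used once, to show that the minimizing steps tend to zero. The uniform continuity or semicontinuity hypotheses then carry the resulting inequalities from $y_i$ back to $x_i$.
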